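\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\rce}{\texttt{RCE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Learning to Explore under Unknown Non-Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a bandit algorithm can tune its exploration from its own prediction residuals, even when the decision sets and the reward parameters react to the past. Given any online regression procedure, our Residual-Controlled Exploration (\rce) algorithm has dynamic regret $\tO(\sqrt{dT\Err}+\sqrt d\,T^{3/4})$ over $T$ rounds in dimension $d$. Here $\Err$ is the squared error that the procedure turns out to make, and no bound on it is needed. The noise law may be unknown and may change in every round, provided that its variance is the same for all actions. For drifting linear bandits with an unknown variation budget $B_T$, this gives $\tO(d^{2/3}B_T^{1/3}T^{2/3}+\sqrt d\,T^{3/4})$, and we prove that both terms are necessary. In fact we determine, up to logarithmic factors, all the regret profiles that are attainable without knowing $B_T$. The same algorithm selects among arbitrary finite classes $\F$ of reward functions, for which we show that regret $\tO(T^{\sigma}\ln^{1-\sigma}|\F|)$ is attainable if and only if $\sigma\ge(3-\sqrt3)/2$.
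\end{abstract}

\section{Introduction}

A bandit algorithm must decide how much to explore, and the right amount depends on how hard the rewards are to predict. In a drifting environment \cite{BGZ14}, the difficulty is measured by the variation budget $B_T$, the total movement of the reward parameter over $T$ rounds. In a contextual bandit, it is measured by the size of the model that explains the rewards. Either way, the best exploration rate is a function of a number that the learner rarely has.

Cheung, Simchi-Levi, and Zhu \cite{CSZ19} studied this problem for linear bandits with changing decision sets, and asked for regret of order $B_T^{1-\sigma}T^{\sigma}$ without knowledge of $B_T$. Their Bandit-over-Bandit (\texttt{BOB}) algorithm attains $\sigma=3/4$, and they later sharpened its bound to $\tO(B_T^{1/3}T^{2/3}+T^{3/4})$ \cite{CSZ22}. These guarantees assume that the environment is fixed in advance and that the actions lie along orthogonal directions. In ad allocation, however, the eligible ads depend on earlier impressions and clicks. Such reactive decision sets cost nothing in the stationary problem \cite{AYPS11}, and they leave the exponents unchanged when $B_T$ is known \cite{HYZZ26}.

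We determine what they cost when $B_T$ is unknown, by a method that is not specific to drift. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A reduction to regression that needs no tuning (Theorem \ref{thm:main}).} Known reductions attain regret of order $\sqrt{dT\Err}$ when they are given a bound $\Err$ on the squared regression error. \rce{} attains $\tO(\sqrt{dT\Err}+\sqrt d\,T^{3/4})$ for the \emph{realized} error, with no assumption on the forecasts or on the parameter sequence beyond boundedness. The result extends to nonlinear rewards (Proposition \ref{prop:dec}).
\item \textbf{The exact price of an unknown variation budget (Theorems \ref{thm:lower} and \ref{thm:drift}).} We characterize the attainable regret profiles, with tight dependence on $d$, $B_T$, $T$, and the extent to which the noise variance depends on the action. Under the i.i.d.\ noise of \cite{CSZ19}, the rate of \texttt{BOB} is attainable against fully adaptive environments with arbitrary decision sets, and there its $T^{3/4}$ term is necessary. The best exponent in the question of \cite{CSZ19} is then $\sigma=(5-\sqrt{13})/2\approx0.697$.
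\item \textbf{Model selection for general classes (Theorem \ref{thm:select}).} Foster et al.\ \cite{FKL20} asked whether regret of the form $T^\sigma(\text{complexity})^{1-\sigma}$ is attainable without knowing the complexity. In general it is not, for any $\sigma<1$ \cite{MZ21}. For realizable rewards whose variance does not depend on the action, we show that it is attainable exactly when $\sigma\ge(3-\sqrt3)/2\approx0.634$.
\end{itemize}

\paragraph{Related Works.}
For oblivious environments, optimal adaptation to unknown non-stationarity was obtained in \cite{AGO19,CLLW19} and, by a black-box method, in \cite{WL21}. The linear bandit result of \cite{WL21} is for a fixed decision set. Zhang \cite{Z26} recently obtained optimal switching regret against oblivious adversaries. For general changing decision sets, optimistic algorithms give $\tO(B_T^{1/4}T^{3/4})$ \cite{WZZ26}. The closest work is that of Hu et al.\ \cite{HYZZ26}, who obtain $\tO(d\sqrt T+d^{5/6}B_T^{1/3}T^{2/3})$ for reactive decision sets and oblivious parameters when $B_T$ is known.

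Marinov and Zimmert \cite{MZ21} showed that adaptive adversaries obstruct adaptation to the number of switches, and Qian and Wei \cite{QW26} extended this to deterministic losses. Our lower bounds share their outline: an algorithm that does well in an easy environment takes too few samples to notice a harder one. The instance in Theorem \ref{thm:select}(b) is modeled on the stochastic instance of \cite{MZ21}. The new ingredient in Theorem \ref{thm:lower} is a decision set that cancels the learner's posterior mean.

Reductions to online regression were developed in \cite{FR20,FGMZ20,FKQR21}. They take a bound on the regression regret as input, although corralling \cite{ALNS17} lets them adapt to misspecification \cite{FGMZ20}. Foster et al.\ \cite{FKL19} used tests on the square loss for model selection, and obtained an additive $T^{3/4}$ term for nested linear classes with stochastic contexts and an eigenvalue condition. The resolution of such tests is classical \cite{Li89,B04}. Our nested action sets descend from \cite{A02}, and our estimator follows \cite{V90,HW98}; see \cite{BW21} for related tracking rates.

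\section{Problem Formulation}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $y_+=\max\{y,0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Given $T\ge2$ and a failure probability $\delta\in(0,1)$, we put $L=\ln(2dT/\delta)$, and $\tO(\cdot)$ hides powers of $L$. Bounds in expectation use $\delta=1/T$. All selections are taken to be measurable.

\subsection{Learning Model}
At the start of round $t$, the environment may inspect the entire past. It chooses a nonempty compact set $D_t\subset\mathbb R^d$, side information $\xi_t$, a vector $\theta_t$ with $|\ip{x}{\theta_t}|\le1$ on $D_t$, and a noise law $P_{t,x}$ for each $x\in D_t$. The learner sees $(D_t,\xi_t)$, plays $X_t\in D_t$, and receives
\[
Y_t=\ip{X_t}{\theta_t}+\eta_t,\qquad \eta_t\sim P_{t,X_t}.
\]
Each noise law is $1$-sub-Gaussian, meaning that $\Ex e^{\lambda\eta}\le e^{\lambda^2/2}$ for all real $\lambda$. The dynamic regret is
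\[
\Reg=\sum_{t=1}^T\Big(\max_{x\in D_t}\ip{x}{\theta_t}-\ip{X_t}{\theta_t}\Big)\le 2T.
\]
The \emph{variance spread} of round $t$ is
\[
\omega_t=\sup_{x,x'\in D_t}\big|\mathrm{Var}(P_{t,x})-\mathrm{Var}(P_{t,x'})\big|\in[0,1].
\]
It vanishes for i.i.d.\ noise. It also vanishes when the noise law changes adversarially over time but does not depend on the current action. We consider two special cases of the model.

\emph{Drifting linear bandits.} Here $\|\theta_t\|\le1$ and $\|x\|\le1$ on $D_t$, and $B_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|$. Let $\R_v(\pi,B)$ be the supremum of the expected regret of a policy $\pi$ over the environments in which $B_T\le B$ and $\max_t\omega_t\le v$ almost surely. We call $B\mapsto\R_v(\pi,B)$ the \emph{regret profile} of $\pi$.

\emph{Contextual bandits with $K$ arms.} Here $d=K$, $D_t$ is the standard basis, $\xi_t$ is the context, and $\theta_t\in[-1,1]^K$ lists the mean rewards.

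\section{Lower Bound}
We begin with the limits on regret profiles. For $r>0$ and $v\in[0,1]$, define
\begin{equation}\label{eq:phi}
\Phi_{r,v}(B)=\min\left\{T,\ r+d^{\frac23}B^{\frac13}T^{\frac23}+T\min\left\{d\sqrt{\frac Br},\ \Big(\frac{d^2}{r}\Big)^{\frac13}+\sqrt{dv}\right\}\right\}.
\end{equation}
The term $d^{2/3}B^{1/3}T^{2/3}$ is the known lower bound for a known budget \cite{CSZ19}. The last term is the price of insisting on regret $r$ when nothing drifts.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $v\in[0,1]$. For any policy $\pi$, the number $r=\R_v(\pi,0)$ satisfies $r\ge c\min\{T,d\sqrt T\}$, and
\[
\R_v(\pi,B)\ge c\,\Phi_{r,v}(B)\qquad\text{for all }B\ge0.
\]
This remains true if the parameters $\theta_t$ must be fixed in advance. For $v=0$, it remains true if the noise is also known to be i.i.d.\ $N(0,1/2)$.
\end{theorem}
\begin{proof}[Sketch Proof]
Each block of rounds hides a new random vector of length about $a$. The decision set subtracts the posterior mean of this vector from the reward. Every exploratory pull therefore has the same predicted mean as in a stationary environment, where it loses $a/8$. The learner can afford only about $r/a$ such pulls. The sole trace of the hidden vector is an excess variance of at most about $a^2/d$. This goes unnoticed if $(r/a)(a^2/d)^2$ is small, or if $a^2/d$ is below $v$. The complete proof is in Appendix \ref{app:lower}.
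\end{proof}

\section{Aggregating Estimator}\label{sec:est}
Our algorithm accepts any forecasts of $\theta_t$. This section supplies the ones used in the applications.

Consider countably many experts $u$, with prior weights $w(u)>0$ of total mass at most $1$. In round $t$, expert $u$ proposes a vector $u_t$ with $|\ip{x}{u_t}|\le2$ on $D_t$, before the action is chosen. The estimator is fed the rounds in a set $I$, where the membership of $t$ is decided before $\eta_t$ is drawn. It predicts
\begin{equation}\label{eq:agg}
\hat\theta_t=\sum_uw_t(u)u_t,\qquad w_t(u)\propto w(u)\exp\Big(-\frac14\sum_{s\in I,\,s<t}(Y_s-\ip{X_s}{u_s})^2\Big).
\end{equation}
The following bound is standard, and Appendix \ref{app:agg} proves it in the form that we need.

\begin{lemma}\label{lem:agg}
With probability at least $1-\delta$, for every expert $u$,
\[
\sum_{t\in I}\ip{X_t}{\hat\theta_t-\theta_t}^2\le6\sum_{t\in I}\ip{X_t}{u_t-\theta_t}^2+32\ln\frac{2}{\delta w(u)}.
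\]
\end{lemma}

\begin{lemma}\label{lem:track}
For drifting linear bandits, there are experts and weights depending only on $d$ and $T$ such that, with probability at least $1-\delta$,
\[
\sum_{t\in I}\ip{X_t}{\hat\theta_t-\theta_t}^2\le CL\Big(d+(d|I|)^{1/3}B_T^{2/3}+dB_T\Big).
\]
\end{lemma}
\begin{proof}[Sketch Proof]
The experts are paths on a grid, charged for each change of a coordinate. Rounding $\theta_t$ to a randomly shifted grid gives a prediction error that does not grow with $d$. See Appendix \ref{app:track}.
\end{proof}

\section{Residual-Controlled Exploration (\rce) Algorithm: Adapting to an Unknown Estimation Error}

\subsection{Design Challenges}
\texttt{BOB} tunes its parameter by comparing the rewards of different blocks. When the decision sets react to the learner, a block may earn more only because it was offered better actions, so this comparison need not reflect regret.

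One could instead try to estimate the regression error from the squared residuals. But a squared residual is on average the squared error plus the noise variance. When the variance is unknown and changing, the two cannot be separated.

\subsection{Design Intuition}
We never estimate the error itself. We assign each round at random to an exploration level, and ask whether the residuals at one level exceed the overall average. The assignment is independent of the round's noise variance, so the variance cancels. In effect, the exploitation rounds are a control group.

Suppose that the learner is willing to spend regret $\rho$ on each level. Sampling actions that appear to be within $a$ of the best costs about $a$ per round, so it can be done about $\rho/a$ times. A forecast that is wrong by $a$ on one of these actions has mean squared error at least $a^2/d$ under a suitable design. There are three possibilities.
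\begin{enumerate}[leftmargin=*]
\item The control rounds have comparable error. Then $\Err$ is at least of order $Ta^2/d$, and a regret of $aT$ is within the target $\sqrt{dT\Err}$.
\item The excess error is visible. This certifies that $\Err$ is large, and the learner can afford to double $\rho$.
\item The excess is below the resolution $(\rho/a)^{-1/2}$ of the comparison. Then $a$ is at most of order $(d^2/\rho)^{1/3}$.
\end{enumerate}
Balancing $\rho$ against $T(d^2/\rho)^{1/3}$ gives $\rho=\sqrt d\,T^{3/4}$.

\subsection{Design Details}
The algorithm runs in \emph{stages}. A stage has a \emph{depth} $J\ge0$, a budget $\rho=T2^{-J}$, and \emph{levels} $j=0,\dots,J$. Level $j$ has accuracy $a_j=2^{-j}$ and probability $q_j$, where $q_j=2^{j-J-1}$ for $j<J$ and $q_J=1-\sum_{j<J}q_j$. With $m_j=q_jT$, we have
\begin{equation}\label{eq:q}
\frac{\rho}{2a_j}\le m_j\le\frac{\rho}{a_j}\qquad(0\le j\le J).
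\end{equation}

In round $t$, the regression procedure supplies a forecast $\hat\theta_{t,j}$ for each level, with $|\ip{x}{\hat\theta_{t,j}}|\le2$ on $D_t$. The forecasts may all be equal. The algorithm sets $A_0=D_t$ and
\begin{equation}\label{eq:sets}
A_{j+1}=\Big\{x\in A_j:\ \ip{x}{\hat\theta_{t,j}}\ge\max_{x'\in A_j}\ip{x'}{\hat\theta_{t,j}}-2a_j\Big\}.
\end{equation}
By the Kiefer--Wolfowitz theorem \cite{KW60}, there is a distribution $\pi_{t,j}$ on $A_j$ such that
\begin{equation}\label{eq:kw}
\max_{x\in A_j}\ip{x}{u}^2\le d\,\Ex_{x\sim\pi_{t,j}}\ip{x}{u}^2\qquad\text{for all }u\in\mathbb R^d.
\end{equation}
With $K$ arms, the uniform distribution works. The test for level $j$ has threshold
\begin{equation}\label{eq:tau}
\tau_j=\frac{\rho^2}{dT}+C_0L\sqrt{m_j}+vm_j,
\end{equation}
where $C_0$ is a sufficiently large absolute constant and $v$ is a tolerance for the variance spread. Algorithm \ref{alg:rce} gives the pseudo-code. At depth $0$ the statistic $S_0$ is identically zero, so the depth never becomes negative.

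\begin{algorithm}[ht]
\caption{\rce{} algorithm}\label{alg:rce}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$, $d$, $\delta$, initial budget $r\in[\sqrt{dT},T]$, tolerance $v\in[0,1]$, a regression procedure.
\State \textbf{Initialization:} $J\gets\lfloor\log_2(T/r)\rfloor$, and $S_j\gets0$ for all $j$.
\For{$t=1,\dots,T$}
\State Observe $(D_t,\xi_t)$ and obtain the forecasts $\hat\theta_{t,0},\dots,\hat\theta_{t,J}$.
\State Form the sets \eqref{eq:sets} and the distributions \eqref{eq:kw}.
\State Draw $j_t\sim(q_0,\dots,q_J)$, play $X_t\sim\pi_{t,j_t}$, and observe $Y_t$.
\State $Z_t\gets(Y_t-\ip{X_t}{\hat\theta_{t,j_t}})^2$.
\State $S_j\gets S_j+(\mathbf 1\{j_t=j\}-q_j)Z_t$ for $j=0,\dots,J$.
\If{$S_j>\tau_j$ for some $j$}
\State Start a new stage: $J\gets J-1$, and $S_j\gets0$ for all $j$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
Define the realized error and the excess variance spread by
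\[
\Err=\sum_{t=1}^T\ip{X_t}{\hat\theta_{t,j_t}-\theta_t}^2,\qquad H=\sum_{t=1}^T(\omega_t-v)_+.
\]
The algorithm is told neither quantity. Let $\Err_{J,j}$ be the part of $\Err$ that comes from level $j$ in the stage of depth $J$. With the maximum taken over the stages that occur and their levels, put
\[
U=\max_{J,j}\ \min\big\{a_jT,\ dT\Err_{J,j}/\rho\big\}\le dT\Err/r.
\]

\begin{theorem}\label{thm:main}
For every environment and every regression procedure, with probability at least $1-\delta$, \rce{} satisfies
\[
\Reg\le CL^3\left(r+\sqrt{dT(\Err+H)}+\min\Big\{U,\ T\Big(\frac{d^2}{r}\Big)^{\frac13}+T\sqrt{dv}\Big\}\right).
\]
In particular, take $v=0$ and $r=\min\{T,\sqrt d\,T^{3/4}\}$. If the noise variance does not depend on the action, then
\[
\Reg=\tO\big(\sqrt{dT\Err}+\sqrt d\,T^{3/4}\big).
\]
\end{theorem}
\begin{proof}[Sketch Proof]
Let $E_j$ be the accumulated conditional error of level $j$ in a stage, and let $E=\sum_jE_j$. Up to a constant factor, level $j$ contributes regret at most $\rho+\min\{a_jT,dTE_j/\rho\}$. The statistic $S_j$ concentrates around $E_j-q_jE$. If the test fires, then $\rho^2\le dT(E+H)$, so doubling $\rho$ is affordable. Until it fires, $E_j$ is at most $q_jE$ plus the resolution of the test. Appendix \ref{app:main} has the complete proof.
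\end{proof}

\section{Applications: Unknown Drift and Unknown Models}

\subsection{Unknown Variation Budget}
We run a separate copy of the estimator of Lemma \ref{lem:track} for each pair $(J,j)$, and feed it the rounds with that depth and level.

\begin{theorem}\label{thm:drift}
Let $r\in[d\sqrt T,T]$ and $v\in[0,1]$. In every drifting linear bandit with $\max_t\omega_t\le v$, \rce{} has regret $\tO(\Phi_{r,v}(B_T))$ with probability at least $1-\delta$. Hence $\R_v(\rce,B)=\tO(\Phi_{r,v}(B))$ for all $B\ge0$ simultaneously.
\end{theorem}

By Theorem \ref{thm:lower}, for $d\ge3$ every policy is matched at all budgets at once, up to logarithmic factors, by \rce{} with a suitable $r$. Two consequences concern the questions of \cite{CSZ19,CSZ22}.

\begin{corollary}\label{cor:drift}
Let $d\ge3$ and $A^*=\min\{T,\sqrt d\,T^{3/4}+T\sqrt{dv}\}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The profile $\tO(A^*+d^{2/3}B^{1/3}T^{2/3})$ is attainable. Conversely, if $M\ge1$ and $\R_v(\pi,B)\le A+Md^{2/3}B^{1/3}T^{2/3}$ for all $B\ge0$, then $A\ge cA^*/M^3$.
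\item Fix $d$, $v$, and $\sigma\in(0,1)$. For $v=0$, the profile $\tO((B+1)^{1-\sigma}T^\sigma)$ is attainable if and only if $\sigma\ge(5-\sqrt{13})/2$. For $v>0$, it is not attainable.
\end{enumerate}
\end{corollary}
Both results are proved in Appendix \ref{app:drift}. The estimator of Lemma \ref{lem:track} takes time exponential in $d$, and we do not know whether Theorem \ref{thm:drift} holds in polynomial time. \rce{} itself adds only $O(\log T)$ forecasts and at most that many design computations per round.

\subsection{Unknown Model}
Consider $K$ arms, and finite classes $\F_1,\F_2,\dots$ of maps from contexts to $[-1,1]^K$. We use a single estimator \eqref{eq:agg} for all levels. It is fed every round, and gives weight $1/(2m^2|\F_m|)$ to each member of $\F_m$.

\begin{theorem}\label{thm:select}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $\omega_t=0$ for all $t$, and run \rce{} with $v=0$ and $r\in[\sqrt{KT},T]$. With probability at least $1-\delta$, for every $m$ and every $f\in\F_m$,
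\[
\Reg=\tO\left(r+\sqrt{KT\lambda}+\min\Big\{\frac{KT\lambda}{r},\ T\Big(\frac{K^2}{r}\Big)^{\frac13}\Big\}\right),
\]
where $\lambda=\ln(2m|\F_m|)+\sum_t\|\theta_t-f(\xi_t)\|_\infty^2$.
\item Let $K=2$, $r\ge1$, and $\lambda\ge C\ln T$. There are a context distribution, a class $\F$ with $\ln|\F|\le\lambda$, and $f_0\in\F$ with the following property. Under i.i.d.\ contexts and $N(0,1)$ noise, every policy with expected regret at most $r$ when $\theta_t=f_0(\xi_t)$ has expected regret at least $cT\min\{\lambda/r,r^{-1/3}\}$ when $\theta_t=f(\xi_t)$, for some $f\in\F$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:select}
Fix $K\ge2$ and $\sigma\in(0,1)$, and suppose that $\omega_t=0$ for all $t$. Consider the guarantee that the expected regret is $\tO(T^\sigma\ln^{1-\sigma}(2m|\F_m|))$ whenever the mean rewards are given by a member of $\F_m$. It is attainable for all families of classes if and only if $\sigma\ge(3-\sqrt3)/2$.
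\end{corollary}
The proofs are in Appendix \ref{app:select}. There is no conflict with the impossibility result of \cite{MZ21}, since binary rewards have a variance that depends on the action.

\subsection{Nonlinear Rewards}
The residual test does not use linearity. Suppose that the mean reward in round $t$ is a function $f_t:D_t\to[-1,1]$ from a known class $\mathcal M_t$ of such functions, and that all levels share one forecast $\hat f_t\in\mathcal M_t$. Assume that for some $\kappa\ge1$ and every $\gamma\in[\kappa,\kappa T]$, there is a distribution $p_t^\gamma$ on $D_t$ with
\begin{equation}\label{eq:dec}
\Ex_{x\sim p_t^\gamma}\Big[\sup f-f(x)-\gamma\big(f(x)-\hat f_t(x)\big)^2\Big]\le\frac\kappa\gamma\qquad\text{for all }f\in\mathcal M_t.
\end{equation}
This is a bound on the square-loss decision-estimation coefficient of \cite{FKQR21}.

\begin{proposition}\label{prop:dec}
Under \eqref{eq:dec}, Theorem \ref{thm:main} holds for \rce{} with $\pi_{t,j}=p_t^{\kappa/a_j}$, with $\kappa$ in place of $d$, and with $f_t(x)$ and $\hat f_t(x)$ in place of the inner products.
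\end{proposition}
The proof is in Appendix \ref{app:dec}.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use two standard facts.

First, let $\nu$ have density proportional to $\exp(-\|\beta\|^2/(2s^2)-\phi(\beta))$, where $\phi$ is convex and may take the value $+\infty$. The Brascamp--Lieb inequality \cite{BL76} gives $\mathrm{Cov}(\nu)\preceq s^2I$. Exponential tilts of $\nu$ have the same form, so $\Ex_\nu e^{\ip{y}{\beta-\Ex_\nu\beta}}\le e^{s^2\|y\|^2/2}$ for all $y$. The Donsker--Varadhan inequality, optimized over $y$, then gives
\begin{equation}\label{eq:transport}
\|\Ex_{\nu'}\beta-\Ex_\nu\beta\|^2\le2s^2\,\KL(\nu'\|\nu)\qquad\text{for every }\nu'.
\end{equation}

Second, let $u$ be a random variable with $|u|\le\varsigma$, and let $Q$ be the law of $u$ plus an independent $N(0,\varsigma^2)$ variable. With $u'$ an independent copy of $u$,
\begin{equation}\label{eq:chi}
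\KL\big(Q\|N(0,\varsigma^2)\big)\le\chi^2\big(Q\|N(0,\varsigma^2)\big)=\Ex e^{uu'/\varsigma^2}-1\le\frac{(\Ex u)^2}{\varsigma^2}+\frac{(\Ex u^2)^2}{\varsigma^4},
\end{equation}
because $e^y\le1+y+y^2$ for $|y|\le1$.

Fix the policy $\pi$, and let $r=\R_v(\pi,0)$ and $p=d-2\ge d/3$.

\begin{lemma}\label{lem:hard}
Let $a\in(0,1/100]$, let $n$ be a positive integer, and put $s^2=a^2/p$ and $N=\lceil2^{12}a^2n/p^2\rceil$. Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $n=T$;
\item $n=\lceil2^9r/a\rceil$, and either $ns^4\le2^{-13}$ or $s^2\le v$.
\end{enumerate}
Then $\pi$ has expected regret at least $aT/64$ in some environment with i.i.d.\ $N(0,1/2)$ noise, parameters fixed in advance, and $B_T\le16a(N-1)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $\Delta=a/8$. Split the rounds into $N$ consecutive blocks, possibly empty, of at most $\lceil T/N\rceil$ rounds each. Draw $\beta_1,\dots,\beta_N$ independently from $N(0,s^2I_p)$ conditioned on $\|\beta\|\le4a$. Before the conditioning, the Paley--Zygmund inequality gives $\Pr(\|\beta\|\ge a/2)\ge3/16$, and Markov's inequality gives $\Pr(\|\beta\|>4a)\le1/16$. Hence
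\begin{equation}\label{eq:large}
\Pr(\|\beta_b\|\ge a/2)\ge1/8.
\end{equation}
In block $b$, let $\theta_t=(2\beta_b,-2\Delta,1/2)$. Then $\|\theta_t\|\le1$ and $B_T\le16a(N-1)$.

For a round $t$ in block $b$, let $h_t$ be the posterior mean of $\beta_b$ given the earlier observations. Bayes' formula defines it recursively as a function of the history, and it is $0$ at the start of each block. Call round $t$ \emph{open} if $\|h_t\|\le\Delta$ and fewer than $n$ nonzero actions have been played so far. Otherwise call it \emph{closed}. In a closed round $D_t=\{0\}$. In an open round,
\[
D_t=\{0\}\cup\big\{(z/2,\ 1/2,\ -2\ip{z}{h_t}):\ z\in\mathbb R^p,\ \|z\|\le1\big\}.
\]
All these actions have norm at most $1$. We refer to playing a nonzero action as a \emph{pull}. A pull of $z$ has mean reward $-\Delta+u$, where $u=\ip{z}{\beta_b-h_t}$.

Each likelihood is log-concave in $\beta_b$, so the posterior always has the form in the first fact above. Conditionally on the history and on $z$, we therefore have
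\begin{equation}\label{eq:u}
\Ex u=0,\qquad\Ex u^2\le s^2,\qquad|u|\le5a.
\end{equation}
Let $P$ be the law of the history, averaged over $\beta_1,\dots,\beta_N$.

\emph{Few rounds are closed because of $h_t$.} The expected divergence of the posterior after a pull from the posterior before it is the conditional mutual information between $\beta_b$ and $Y_t$. This is at most
\[
\Ex\,\KL\big(N(u,1/2)\|N(0,1/2)\big)=\Ex u^2\le s^2.
\]
By \eqref{eq:transport}, each pull moves the posterior mean by at most $2s^4$ in conditional mean square, and other rounds do not move it. Let $h^{(b)}$ be its value at the end of block $b$. Martingale increments are orthogonal and there are at most $n$ pulls, so $\sum_b\Ex\|h^{(b)}\|^2\le2s^4n$.

Once $\|h_t\|>\Delta$, the block contains no further pull, and so $\|h^{(b)}\|>\Delta$. The expected number of such blocks is at most $2s^4n/\Delta^2=128a^2n/p^2\le N/32$. In each of them, at most $\lceil T/N\rceil-1\le T/N$ rounds have $\|h_t\|>\Delta$. The expected number of rounds with $\|h_t\|>\Delta$ is thus at most $T/32$.

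\emph{Few rounds are closed because of the pull count.} In case (i) there are none. In case (ii), consider the stationary environment with $\theta=(0,-2\Delta,0)$, whose decision sets are the same functions of the history as above. Let $P_0$ be the law of its history. Its noise is chosen in one of two ways.
\begin{itemize}[leftmargin=*]
\item If $ns^4\le2^{-13}$, the noise is i.i.d.\ $N(0,1/2)$. By \eqref{eq:chi}, \eqref{eq:u}, and the chain rule, $\KL(P\|P_0)\le4ns^4\le2^{-11}$. By Pinsker's inequality, the total variation distance is at most $1/64$.
\item Otherwise $s^2\le v$. The noise of a pull is then $N(0,1/2)$ plus an independent fresh draw from the conditional law of $u$. The zero action has noise $N(0,1/2)$. These laws are $1$-sub-Gaussian by the first fact, their variance spread is at most $s^2\le v$, and $P_0=P$.
\end{itemize}
In both cases this environment is among those defining $r$. Every pull in it costs $\Delta$, so $P_0(n\text{ pulls})\le r/(\Delta n)\le1/64$. Hence $P(n\text{ pulls})\le1/32$.

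\emph{Regret.} By \eqref{eq:u}, the learner's expected reward is at most $0$ in every round. The best mean reward is always at least $0$. In an open round with $\|\beta_b\|\ge a/2$, it is at least $\|\beta_b-h_t\|-\Delta\ge a/4$. By \eqref{eq:large} and the two previous steps, the expected regret is at least
\[
\frac a4\Big(\frac T8-\frac T{32}-\frac T{32}\Big)=\frac{aT}{64}.
\]
Some fixed realization of $\beta_1,\dots,\beta_N$ gives at least this value.
\end{proof}

We apply the lemma three times, noting that $16a(N-1)\le2^{16}a^3n/p^2$.
\begin{enumerate}[leftmargin=*]
\item Take $n=T$ and $a=2^{-7}\min\{1,p/\sqrt T\}$. Then $N=1$, so the environment is stationary, and $r\ge c\min\{T,d\sqrt T\}$.
\item For $B>0$, take $n=T$ and $a=c\min\{1,(p^2B/T)^{1/3}\}$. For small $c$ the variation is at most $B$, so $\R_v(\pi,B)\ge c\min\{T,d^{2/3}B^{1/3}T^{2/3}\}$.
\item For $B>0$, take
\[
a=c\min\Big\{1,\ p\sqrt{B/r},\ \max\big\{(p^2/r)^{1/3},\sqrt{pv}\big\}\Big\},\qquad n=\lceil2^9r/a\rceil.
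\]
By step 1, $n\le Cr/a$. For small $c$, the variation is at most $Ca^2r/p^2\le B$. Moreover, either $ns^4\le Cra^3/p^2\le2^{-13}$ or $s^2\le v$. Thus $\R_v(\pi,B)\ge aT/64$.
\end{enumerate}
Together with $\R_v(\pi,B)\ge r$, these bounds cover each term of \eqref{eq:phi}. All the environments used have parameters fixed in advance, and for $v=0$ they all have i.i.d.\ $N(0,1/2)$ noise. \qed

\section{Proof of Lemma \ref{lem:agg}}\label{app:agg}
For $t\in I$, put $e_t(u)=\ip{X_t}{u_t-\theta_t}$, $\hat e_t=\ip{X_t}{\hat\theta_t-\theta_t}$, and
\[
\ell_t(u)=(Y_t-\ip{X_t}{u_t})^2-\eta_t^2=e_t(u)^2-2e_t(u)\eta_t.
\]
Let $W_t=\sum_uw_t(u)e^{-\ell_t(u)/4}$. Condition on everything that precedes the draw of $\eta_t$. Since $|e_t(u)|\le3$, and $e^{-y}\le1-y/2$ on $[0,9/8]$,
\[
\Ex W_t\le\sum_uw_t(u)e^{-e_t(u)^2/8}\le1-\frac1{16}\sum_uw_t(u)e_t(u)^2\le e^{-\hat e_t^2/16}.
\]
The last step uses Jensen's inequality. Thus $\prod_{t\in I}W_te^{\hat e_t^2/16}$ has expectation at most $1$. Also, $\prod_{t\in I}W_t\ge w(u)\exp(-\frac14\sum_{t\in I}\ell_t(u))$ for every $u$, by telescoping. By Markov's inequality, with probability at least $1-\delta/2$, for all $u$,
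\[
\frac1{16}\sum_{t\in I}\hat e_t^2\le\frac14\sum_{t\in I}\ell_t(u)+\ln\frac2{\delta w(u)}.
\]
Similarly, $\exp\sum_{t\in I}(-e_t(u)\eta_t/2-e_t(u)^2/8)$ has expectation at most $1$. A union bound with weights $w(u)$ shows that, with probability at least $1-\delta/2$, for all $u$,
\[
\frac14\sum_{t\in I}\ell_t(u)\le\frac38\sum_{t\in I}e_t(u)^2+\ln\frac2{\delta w(u)}.
\]
Combining the two displays proves the lemma. \qed

\section{Proof of Lemma \ref{lem:track}}\label{app:track}
Let $b_0$ be the largest power of two not exceeding $1/(dT)$, and let $G=b_0\mathbb Z\cap[-2,2]$. The experts are the paths $u=(u_1,\dots,u_T)$ with $u_t\in G^d$ and $\|u_t\|\le2$. Let $S(u)$ count the pairs $(t,i)$ with $u_{t+1,i}\ne u_{t,i}$, and put
\[
w(u)=(2dT|G|)^{-d-S(u)}.
\]
At most $|G|^d(dT|G|)^S$ paths have $S(u)=S$, so the total weight is at most $1$. Moreover, $\ln(1/w(u))\le CL(d+S(u))$.

Fix an outcome on which the conclusion of Lemma \ref{lem:agg} holds. Write $n=|I|$, which we may assume is positive, and $B=B_T$. Let $b\in[b_0,d^{-1/2}]$ be a power of two. Draw $\zeta$ uniformly from $[0,1)^d$, and define
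\[
u_{t,i}=b\lfloor\theta_{t,i}/b+\zeta_i\rfloor.
\]
Then $\|u_t\|\le1+b\sqrt d\le2$, so $u$ is an expert. For each $t$, the coordinates of $u_t-\theta_t$ are independent, centered, and of variance at most $b^2$. Hence $\Ex_\zeta\ip{X_t}{u_t-\theta_t}^2\le b^2$. Coordinate $i$ changes after round $t$ with probability at most $|\theta_{t+1,i}-\theta_{t,i}|/b$, so $\Ex_\zeta S(u)\le\sqrt d\,B/b$.

Averaging the conclusion of Lemma \ref{lem:agg} over $\zeta$ bounds the error by $CL(d+nb^2+\sqrt d\,B/b)$. Take $b$ to be the largest power of two not exceeding
\[
\max\Big\{b_0,\ \min\big\{d^{-1/2},(\sqrt d\,B/n)^{1/3}\big\}\Big\}.
\]
Then $nb^2\le1+(dn)^{1/3}B^{2/3}$ and $\sqrt d\,B/b\le2dB+2(dn)^{1/3}B^{2/3}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $\G_t$ be the $\sigma$-field of everything that precedes the draw of $j_t$. It includes the environment's choices and all the forecasts for round $t$. Define
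\[
\epsilon_{t,j}=\Ex_{x\sim\pi_{t,j}}\ip{x}{\hat\theta_{t,j}-\theta_t}^2\le9,\qquad\bar\epsilon_t=\sum_jq_j\epsilon_{t,j}.
\]
Let $g_t$ be the conditional expectation of the regret of round $t$ given $\G_t$.

\begin{lemma}\label{lem:round}
In a stage of depth $J$,
\begin{equation}\label{eq:round}
g_t\le8(J+1)a_J+\sqrt{\bar\epsilon_t}+8\sum_{j=0}^J\min\{a_j,\ d\epsilon_{t,j}/a_j\}.
\end{equation}
\end{lemma}
The term $\sqrt{\bar\epsilon_t}$ is included only for use in Appendix \ref{app:dec}.
\begin{proof}
Call level $j$ \emph{accurate} if $d\epsilon_{t,j}\le a_j^2$. By \eqref{eq:kw}, the forecast of an accurate level errs by at most $a_j$ on all of $A_j$. Let $x^*$ be an optimal action. If level $j$ is accurate and $x^*\in A_j$, then \eqref{eq:sets} shows that $x^*\in A_{j+1}$, and that every action in $A_{j+1}$ has regret at most $4a_j=8a_{j+1}$. Every action in $A_0$ has regret at most $2\le8a_0$.

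Let $k$ be the first inaccurate level below $J$, or $k=J$ if there is none. The sets are nested, so every action in $A_j$ has regret at most $8a_{\min\{j,k\}}$. Since $q_ja_j\le a_J$,
\[
g_t\le8(J+1)a_J+8a_k\mathbf 1\{k<J\}.
\]
If $k<J$, then $a_k=\min\{a_k,d\epsilon_{t,k}/a_k\}$.
\end{proof}

\paragraph{Concentration.}
Each depth is used at most once. Whether round $t$ has depth $J$ is $\G_t$-measurable. There are at most $CL$ depths, each with at most $CL$ levels. Fix a depth, and define the following sums over the rounds of its stage up to a given time:
\[
E_j=\sum_tq_j\epsilon_{t,j},\qquad E=\sum_jE_j=\sum_t\bar\epsilon_t.
\]

For adapted variables $W_t\in[0,9]$, the multiplicative Chernoff bound for martingales states that, with probability at least $1-\delta'$, each of $\sum_tW_t$ and $\sum_t\Ex[W_t|\G_t]$ is at most twice the other plus $C\ln(2/\delta')$. With a union bound, it gives the following with probability at least $1-\delta/2$, for all stages and levels:
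\begin{equation}\label{eq:chernoff}
E_j\le2\Err_{J,j}+CL,\qquad E\le2\Err+CL,\qquad\Reg\le2\sum_{t=1}^Tg_t+CL.
\end{equation}

Next consider the increment $W_t=(\mathbf 1\{j_t=j\}-q_j)Z_t$ of $S_j$. Let $\sigma_{t,k}^2$ be the average of $\mathrm{Var}(P_{t,x})$ over $x\sim\pi_{t,k}$. The noise is centered given the action, so $\Ex[Z_t|\G_t,j_t=k]=\epsilon_{t,k}+\sigma_{t,k}^2$. Therefore
\[
\Ex[W_t|\G_t]=q_j(\epsilon_{t,j}-\bar\epsilon_t)+q_j\Big(\sigma_{t,j}^2-\sum_kq_k\sigma_{t,k}^2\Big).
\]
The last bracket is at most $\omega_t\le v+(\omega_t-v)_+$ in absolute value.

Given the level and the action, $Z_t$ is the square of a $1$-sub-Gaussian variable shifted by at most $3$. Its $i$-th moment is thus at most $i!\,C^i$. Also $\Ex|\mathbf 1\{j_t=j\}-q_j|^i\le2q_j$. It follows that $\Ex[|W_t|^i|\G_t]\le2q_j\,i!\,C^i$ for $i\ge2$. We apply Bernstein's inequality for martingales and a union bound over depths, levels, and times. With probability at least $1-\delta/2$, all partial sums of $W_t-\Ex[W_t|\G_t]$ within a stage are at most $C(\sqrt{m_jL}+L)$ in absolute value. Since $m_j\ge1/2$, this is at most $C_0L\sqrt{m_j}$, which fixes the constant $C_0$. Hence, at all times and for all levels,
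\begin{equation}\label{eq:test}
\big|S_j-(E_j-q_jE)\big|\le C_0L\sqrt{m_j}+vm_j+q_jH.
\end{equation}
From now on, assume \eqref{eq:chernoff} and \eqref{eq:test}, and put $R=r+\sqrt{dT(\Err+H)}$. Because $r\ge\sqrt{dT}$, every stage satisfies
\begin{equation}\label{eq:EH}
\sqrt{dT(E+H)}\le C\sqrt L\,R.
\end{equation}

\paragraph{The budget stays affordable.}
The first stage has $\rho\in[r,2r)$. If $S_j>\tau_j$, then \eqref{eq:tau} and \eqref{eq:test} give $\rho^2/(dT)<E_j+H\le E+H$. The next stage has budget $2\rho$. By \eqref{eq:EH}, every stage therefore has
\begin{equation}\label{eq:rho}
r\le\rho\le C\sqrt L\,R.
\end{equation}

\paragraph{The regret of one stage.}
Now let $E_j$ and $E$ denote their values at the end of the stage. By \eqref{eq:q}, $q_ja_j\ge\rho/(2T)$. Summing \eqref{eq:round} over the stage and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:stage}
\sum_tg_t\le8(J+1)\rho+\sqrt{TE}+16\sum_{j=0}^J\Gamma_j,\qquad\Gamma_j=\min\Big\{a_jT,\ \frac{dT}{\rho}E_j\Big\}.
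\end{equation}
We bound $\Gamma_j$ in two ways. First, \eqref{eq:chernoff} and $dT/\rho\le r$ give
\begin{equation}\label{eq:first}
\Gamma_j\le2U+CLr.
\end{equation}
Second, $S_j\le\tau_j$ just before the last round of the stage, and that round adds at most $9$ to $E_j$. So \eqref{eq:test} yields
\[
E_j\le9+\frac{\rho^2}{dT}+2C_0L\sqrt{m_j}+2vm_j+q_j(E+H).
\]
After multiplication by $dT/\rho$, the first two terms are at most $10\rho$. For the other three, we use $m_j=q_jT\le\rho/a_j$:
\begin{align*}
\min\Big\{a_jT,\frac{dT}\rho\sqrt{m_j}\Big\}&\le T\min\Big\{a_j,\frac d{\sqrt{\rho a_j}}\Big\}\le T\Big(\frac{d^2}\rho\Big)^{1/3},\\
\min\Big\{a_jT,\frac{dT}\rho vm_j\Big\}&\le T\min\Big\{a_j,\frac{dv}{a_j}\Big\}\le T\sqrt{dv},\\
\min\Big\{a_jT,\frac{dT}\rho q_j(E+H)\Big\}&\le\min\Big\{a_jT,\frac{d(E+H)}{a_j}\Big\}\le\sqrt{dT(E+H)}.
\end{align*}
The map $y\mapsto\min\{a_jT,y\}$ is subadditive on $[0,\infty)$. With \eqref{eq:EH} and \eqref{eq:rho}, we obtain
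\begin{equation}\label{eq:second}
\Gamma_j\le CL\Big(R+T(d^2/r)^{1/3}+T\sqrt{dv}\Big).
\end{equation}
Insert the smaller of \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:stage}. Summing over the at most $CL$ levels and $CL$ stages, and using \eqref{eq:chernoff}, proves the general bound.

For the special case, $H=0$, and $T(d^2/r)^{1/3}=r$ when $r=\sqrt d\,T^{3/4}$. If $\sqrt d\,T^{3/4}\ge T$, the claim is trivial. \qed

\section{Proof of Theorem \ref{thm:drift} and Corollary \ref{cor:drift}}\label{app:drift}
We divide $\delta$ among the $O(L^2)$ events used below, which affects only constants. Write $B=B_T$. If $B>T/d^2$, then $\Phi_{r,v}(B)=T$ and there is nothing to prove. Otherwise $dB\le(dT)^{1/3}B^{2/3}$. Summing Lemma \ref{lem:track} over the copies gives $\Err=\tO(d+(dT)^{1/3}B^{2/3})$. Since $H=0$ and $r\ge d\sqrt T$,
\[
\sqrt{dT(\Err+H)}=\tO\big(r+d^{2/3}B^{1/3}T^{2/3}\big).
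\]

It remains to bound $U$. By the Chernoff bound and \eqref{eq:q}, the copy $(J,j)$ is fed at most $2m_j+CL\le CL\rho/a_j$ rounds. Lemma \ref{lem:track} then gives
\[
\min\Big\{a_jT,\frac{dT\Err_{J,j}}\rho\Big\}=\tO\left(\frac{d^2T}\rho+T\min\Big\{a_j,\ \frac{(d^2B/\rho)^{2/3}}{a_j^{1/3}}\Big\}+T\min\Big\{1,\frac{d^2B}\rho\Big\}\right).
\]
The first term is at most $r$. Each minimum is at most $\sqrt{d^2B/\rho}$, as we see by taking geometric means with weights $(1/4,3/4)$ and $(1/2,1/2)$, respectively. Thus $U=\tO(r+Td\sqrt{B/r})$, and Theorem \ref{thm:main} gives Theorem \ref{thm:drift}. \qed

\paragraph{Proof of Corollary \ref{cor:drift}(a).}
If $A^*=T$, attainability is trivial. Otherwise $d\le\sqrt T$, so $A^*\ge d\sqrt T$, and we apply Theorem \ref{thm:drift} with $r=A^*$.

For the converse, note that $0<\R_v(\pi,0)\le A$. Put $\psi=\min\{1,(d^2/A)^{1/3}+\sqrt{dv}\}$ and $B=A\psi^2/d^2$. The last term in \eqref{eq:phi} is nonincreasing in $r$, so Theorem \ref{thm:lower} gives
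\[
cT\psi\le A+M(A\psi^2T^2)^{1/3}.
\]
With $y=A/(T\psi)$, this reads $c\le y+My^{1/3}$. Hence $A\ge cT\psi/M^3$. If $\psi=1$, we are done. Otherwise, both $A\ge cT\sqrt{dv}/M^3$ and $A^{4/3}\ge cTd^{2/3}/M^3$, which give the claim.

\paragraph{Proof of Corollary \ref{cor:drift}(b).}
A policy with the stated profile has $r=\tO(T^\sigma)$. Let $v=0$ and $B=T^{\sigma/3}$. Theorem \ref{thm:lower} gives regret at least $T^{1-\sigma/3}$, up to logarithmic factors. This forces
\begin{equation}\label{eq:sigma}
1-\sigma/3\le\sigma+\sigma(1-\sigma)/3,
\end{equation}
which is equivalent to $\sigma\ge(5-\sqrt{13})/2$.

Conversely, suppose that \eqref{eq:sigma} holds, so that $\sigma>2/3$, and take $r=T^\sigma$. We may assume that $B\le T$, and then $B^{1/3}T^{2/3}\le B^{1-\sigma}T^\sigma$. The ratio of $T\min\{\sqrt{B/r},r^{-1/3}\}$ to $B^{1-\sigma}T^\sigma$ is largest at $B=T^{\sigma/3}$, where it is at most $1$ by \eqref{eq:sigma}.

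For fixed $v>0$, take $B=T^\sigma$. Theorem \ref{thm:lower} gives regret $T$ up to logarithmic factors, whereas the stated profile allows only $\tO(T^{\sigma(2-\sigma)})$. \qed

\section{Proof of Theorem \ref{thm:select} and Corollary \ref{cor:select}}\label{app:select}
\paragraph{Part (a).}
Lemma \ref{lem:agg} gives $\Err\le C(\lambda+L)$ simultaneously for all $m$ and $f$. Apply Theorem \ref{thm:main} with $H=0$ and $U\le KT\Err/r$, and use $r\ge\sqrt{KT}$.

\paragraph{Part (b).}
Put $a=c\min\{\lambda/r,r^{-1/3}\}$, $n=\lceil32r/a\rceil$, and $k=\lfloor e^\lambda\rfloor-1$. For small $c$, we have $a\le1/2$, $na^4\le2^{-10}$, and $na^2\le\lambda/2$. Since $\lambda\ge C\ln T$, we also have $k\ge2^{22}T^2e^{na^2}$.

The contexts are uniform on $\{-1,1\}^k$. Arm 1 always has mean $0$. Arm 2 has mean $-a/2$ under $f_0$, and mean $-a/2+a\xi_{t,i}$ under $f_i$ for $1\le i\le k$. Let $\F=\{f_0,\dots,f_k\}$.

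Modify the policy so that it plays only arm 1 after its $n$-th pull of arm 2. Let $P_i$ be the law of the resulting history under $f_i$. Let $\bar P$ be the law when $f=f_I$, with $I$ uniform on $\{1,\dots,k\}$. The regret assumption gives $P_0(n\text{ pulls})\le2r/(an)\le1/16$.

Let $\Lambda_t(i)$ be the likelihood ratio of $P_i$ to $P_0$ on the first $t-1$ rounds, and let $\bar\Lambda_t$ be its average over $i$. The posterior of $I$ is $w_t(i)=\Lambda_t(i)/(k\bar\Lambda_t)$. Under $P_0$, the process $\Lambda_t(i)^2\exp(-a^2\cdot\#\{\text{pulls before }t\})$ is a martingale. Hence $\Ex_i\Lambda_t(i)=\Ex_0\Lambda_t(i)^2\le e^{na^2}$. Also $\bar P(\bar\Lambda_t<y)\le y$ for every $y>0$.

Put $b_t=\sum_iw_t(i)\xi_{t,i}$. The context is independent of the past, so with $y=(e^{na^2}/k)^{1/2}$,
\[
\bar\Ex b_t^2=\bar\Ex\sum_iw_t(i)^2=\bar\Ex w_t(I)\le y+\frac{e^{na^2}}{ky}\le\frac{2^{-10}}T.
\]
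By \eqref{eq:chi}, a pull in round $t$ contributes at most $a^2b_t^2+a^4$ to $\KL(\bar P\|P_0)$, and other rounds contribute nothing. The total is at most $2^{-10}+na^4\le2^{-9}$. Pinsker's inequality gives $\bar P(n\text{ pulls})\le1/16+1/32\le1/8$.

Given the history and $\xi_t$, the best mean reward has expectation $a(1+b_t)/4$, and each arm has expected reward at most $a|b_t|$. The original and the modified policies agree until the $n$-th pull. In every round, the original policy therefore has expected regret at least
\[
\frac78\cdot\frac a4-\frac{5a}4\,\bar\Ex|b_t|\ge\frac{7a}{32}-\frac{5a}{128}\ge\frac a8.
\]
Some $f_i$ thus gives expected regret at least $aT/8$. \qed

\paragraph{Proof of Corollary \ref{cor:select}.}
Suppose that the guarantee is attainable. Apply part (b) with $\F_1=\{f_0\}$, $\F_2=\F$, $r=\tO(T^\sigma)$, and $\lambda=T^{2\sigma/3}$, duplicating arm 1 if $K>2$. This forces
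\[
1-\sigma/3\le\sigma+2\sigma(1-\sigma)/3,
\]
which is equivalent to $\sigma\ge(3-\sqrt3)/2$.

Conversely, for such $\sigma$, apply part (a) with $r=T^\sigma$. We may assume that $\lambda\le T$, and then $\sqrt{T\lambda}\le T^\sigma\lambda^{1-\sigma}$. The ratio of $T\min\{\lambda/r,r^{-1/3}\}$ to $T^\sigma\lambda^{1-\sigma}$ is largest at $\lambda=T^{2\sigma/3}$, where it is at most $1$. \qed

\section{Proof of Proposition \ref{prop:dec}}\label{app:dec}
Appendix \ref{app:main} uses linearity only in Lemma \ref{lem:round}. It therefore suffices to prove \eqref{eq:round} with $\kappa$ in place of $d$. We drop the index $t$, and write $\Ex_j$ for expectation under $\pi_{t,j}$ and $\Theta=\sup f-\sup\hat f\le2$. Applying \eqref{eq:dec} to $f$ and to $\hat f$ gives
\[
\sup f-\Ex_jf\le a_j+\kappa\epsilon_j/a_j,\qquad\sup\hat f-\Ex_j\hat f\le a_j.
\]
Also $|\Ex_j(f-\hat f)|\le\sqrt{\epsilon_j}$. Call level $j$ accurate if $\kappa\epsilon_j\le a_j^2$. For an accurate level, $\Theta\le\sup f-\Ex_j\hat f\le3a_j$.

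If some level is accurate, consider the last one. Either it is $J$, or the next level is inaccurate. If no level is accurate, then $\Theta\le2a_0$ and level $0$ is inaccurate. In all cases,
\[
\Theta\le3a_J+6\sum_{j=0}^J\min\{a_j,\ \kappa\epsilon_j/a_j\}.
\]
Finally, $\sup f-\Ex_jf\le\Theta+a_j+\sqrt{\epsilon_j}$ for every $j$. Averaging with the weights $q_j$ gives $g_t\le\Theta+(J+1)a_J+\sqrt{\bar\epsilon_t}$, and \eqref{eq:round} follows. \qed

\end{document}
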